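\documentclass[11pt,oneside,a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\uM}{\overline{\mathrm{MRID}}(\mu)}
\newcommand{\lM}{\underline{\mathrm{MRID}}(\mu)}
\newcommand{\ud}{\overline{d}}
\newcommand{\ld}{\underline{d}}
\DeclareMathOperator{\diam}{diam}
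\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title[Sinai, Krieger and Ornstein theorems for information dimension]{Sinai, Krieger and Ornstein theorems for mean R\'enyi information dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove counterparts of the theorems of Sinai, Krieger and Ornstein in which entropy is replaced by mean R\'enyi information dimension and measurable codings by H\"older codings. The first two concern an arbitrary ergodic measure of positive lower dimension on a system with tame growth of covering numbers. In them the H\"older condition on an observable refers to the uniform distance between orbits and is required off sets of arbitrarily small measure. First, the supremum of the H\"older exponents of factor maps onto a cube-valued i.i.d.\ process with positive information dimension equals the lower dimension of the measure divided by the dimension of the process. Second, if the upper dimension is finite, there is a cube-valued H\"older generator whose decoding map is H\"older with every exponent below the bound imposed by the upper dimension. Third, two cube-valued i.i.d.\ processes whose information dimensions exist and are positive are isomorphic by an almost everywhere quasi-Lipschitz map, for the usual product metric, if and only if these dimensions are equal. The main tool for general systems is a stationary hashing code which reads a number of coordinates independent of the memory of the source.
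\end{abstract}

\maketitle

\section{Introduction}

\subsection{General background}

Three theorems explain what entropy measures. An ergodic system factors onto every Bernoulli shift of smaller entropy (Sinai \cite{Sin64}), it has a generator with $k$ symbols if its entropy is below $\log k$ (Krieger \cite{Kri70}), and Bernoulli shifts of equal entropy are isomorphic (Ornstein \cite{Orn70a}). Among systems of infinite entropy, measurable maps no longer detect size: all Bernoulli shifts of infinite entropy are isomorphic \cite{Orn70b}.

In connection with their variational principle for metric mean dimension, Gutman and \'Spiewak \cite{GS21} introduced the mean R\'enyi information dimension of an invariant measure, which is the rate at which entropy diverges as the resolution improves. Later work compared it with other growth rates and gave further variational principles, see e.g.\ \cite{Shi22, Yan25, CP26}. Closely related dimensions give limits for block compression of real-valued processes \cite{WV10, GS20, GS25}. To our knowledge, no counterpart of the three theorems above has been established for this invariant. In this paper we prove all three, with H\"older maps in place of measurable ones.

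Section \ref{sec:hash} contains the coding theorem on which the results for general systems rest. In Sections \ref{sec:sinai} and \ref{sec:krieger} we consider an ergodic measure of positive lower dimension on a system with tame growth of covering numbers, and observables which are H\"older in the sense of Definition \ref{def:holder}. No mixing is assumed. Theorem \ref{thm:sinai} shows that the \emph{lower} dimension determines the critical H\"older exponent of Bernoulli factors. In particular, every cube-valued i.i.d.\ process of smaller dimension is a Lipschitz factor. Theorem \ref{thm:krieger} shows that the \emph{upper} dimension, if finite, determines the critical exponent with which the state can be recovered from a time series. In Section \ref{sec:ornstein} we prove that information dimension, when it exists and is positive, is a complete invariant of cube-valued i.i.d.\ processes under quasi-Lipschitz isomorphism (Theorem \ref{thm:ornstein}). This last result holds for the usual product metric.

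\subsection{Mean R\'enyi information dimension}

Throughout, $(\mX,\rho,T)$ is a topological dynamical system, that is, $T$ is a homeomorphism of a compact metric space $(\mX,\rho)$, and $\mu$ is an ergodic $T$-invariant Borel probability measure. Logarithms are to base $2$ and $\|\cdot\|$ is the maximum norm. Let $\#(\mX,\rho,\eps)$ be the least cardinality of an open cover by sets of diameter at most $\eps$. Following Lindenstrauss and Tsukamoto \cite{LT18}, we say that $(\mX,\rho)$ has \emph{tame growth of covering numbers} if $\eps^\delta\log\#(\mX,\rho,\eps)\to0$ as $\eps\to0$, for every $\delta>0$.

\begin{defn}[\cite{GS21}]
Let $h_\mu(\eps)$ be the infimum of the dynamical entropies $h_\mu(P)$ over finite Borel partitions $P$ with $\diam(P)\le\eps$. The lower and upper \emph{mean R\'enyi information dimensions} are
\[ \lM=\liminf_{\eps\to0}\frac{h_\mu(\eps)}{\log\frac1\eps},\qquad \uM=\limsup_{\eps\to0}\frac{h_\mu(\eps)}{\log\frac1\eps}.\]
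\end{defn}

An \emph{observable} is a Borel map $f:\mX\to[0,1]^D$. Let $Q_k$ be the partition of $[0,1]^D$ into $2^{Dk}$ dyadic cubes. The lower and upper limits of $h_\mu(f^{-1}Q_k)/k$ are denoted by $\ld(f)$ and $\ud(f)$. They are the \emph{information dimension rates} \cite{GK19} of the process $(f\circ T^n)_{n\in\Z}$. If this process is i.i.d.\ with marginal $\nu$, they are R\'enyi's information dimensions $\ld(\nu)$ and $\ud(\nu)$, the lower and upper limits of $H_\nu(Q_k)/k$. We write $d(\nu)$ when the two agree. For instance, $(1-p)\delta_0+p\Leb$ on $[0,1]^D$ has dimension $pD$ \cite{Ren59}.

We equip $([0,1]^D)^\Z$ with the shift $\sigma$ and the metric
\begin{equation}\label{eq:metric} \rho(x,y)=\sum_{i\in\Z}2^{-|i|}\|x_i-y_i\|, \end{equation}
which has tame growth of covering numbers. Here the mean R\'enyi information dimensions equal the information dimension rates of the coordinate $\pi_0$ (see \cite[Proposition 4.2]{GS21} and \cite{Yan25} for $D=1$). Indeed, a set of diameter at most $2^{-k}$ meets at most $3^D$ atoms of $\pi_0^{-1}Q_k$, while a finite join of shifts of $\pi_0^{-1}Q_k$ has diameter at most $4\cdot2^{-k}$.

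\subsection{H\"older observables}

The two-sided Bowen metrics increase to the uniform distance between orbits,
\[ \rho_\infty(x,y)=\sup_{n\in\Z}\rho(T^nx,T^ny). \]

\begin{defn}\label{def:holder}
Let $\alpha>0$. An observable $f$ is \emph{$\alpha$-H\"older} if for every $\delta>0$ there are a Borel set $K$ with $\mu(K)>1-\delta$ and a constant $C$ such that
\[ \|f(x)-f(y)\|\le C\rho_\infty(x,y)^\alpha\quad\text{for all }x,y\in K.\]
For $\alpha=1$ we say that $f$ is \emph{Lipschitz}. Exponents larger than $1$ are allowed.
\end{defn}

This condition controls dimension.

\begin{prop}\label{prop:monotone}
If $f$ is $\alpha$-H\"older, then $\alpha\ld(f)\le\lM$ and $\alpha\ud(f)\le\uM$.
\end{prop}

\begin{proof}
Fix $\delta>0$. By Lusin's theorem we may take $K$ compact and $f|_K$ continuous. By compactness, for each $l\ge1$ there is $n_l$ such that for $x,y\in K$
\begin{equation}\label{eq:window}
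\max_{|i|\le n_l}\rho(T^ix,T^iy)\le2^{-l}\quad\Longrightarrow\quad\|f(x)-f(y)\|\le2C2^{-\alpha l}.
\end{equation}
Let $\diam(P)\le2^{-l}$ and $k=\lfloor\alpha l\rfloor$. The intersection of $K$ with an atom of $\bigvee_{|i|\le n_l}T^{-i}P$ meets a bounded number of atoms of $f^{-1}Q_k$. Hence $h_\mu(f^{-1}Q_k)\le h_\mu(P)+\delta Dk+O(1)$, uniformly in $l$ and $P$. Take the infimum over $P$, divide by $l$, and let $l\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{rem}\label{rem:extension}
If $\alpha\le1$, then $f$ agrees on $K$ with a \emph{continuous} map $g:\mX\to[0,1]^D$ satisfying $\|g(x)-g(y)\|\le C'\rho_\infty(x,y)^\alpha$ on all of $\mX$. Indeed,
\[\rho'(x,y)=\sup_l\min\Big(2^{-l},\max_{|i|\le n_l}\rho(T^ix,T^iy)\Big)\]
is a continuous metric with $\rho'\le\rho_\infty$. By \eqref{eq:window}, $f|_K$ is Lipschitz for the metric $(\rho')^\alpha$, and McShane's extension theorem applies to each coordinate.
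\end{rem}

\subsection{The relative theorems of Sinai and Krieger}

We identify a finite partition with the function assigning to a point its atom. For a Borel function $a$ on $\mX$, let $\mB(a)$ be the $\sigma$-algebra generated by all $a\circ T^i$, $i\in\Z$. If $a$ takes finitely many values and $\mG$ is an invariant $\sigma$-algebra, put
\[ h(a\,|\,\mG)=H(a\,|\,a\circ T^{-1},a\circ T^{-2},\dots;\mG)=\inf_n\tfrac1nH(a,\dots,a\circ T^{n-1}\,|\,\mG).\]
We use freely the addition formula $h(a,b\,|\,\mG)=h(b\,|\,\mG)+h(a\,|\,\mG\vee\mB(b))$, and we need the following two results.

\begin{thm}[\cite{Tho75, Sew20}]\label{thm:relsinai}
If $h_\mu(T)=\infty$ and $\mG$ is an invariant $\sigma$-algebra of finite entropy, then there is a Borel map $\xi:\mX\to[0,1]$ such that the process $(\xi\circ T^i)$ is i.i.d.\ uniform and independent of $\mG$.
\end{thm}

The relative Sinai theorem gives a fair coin process independent of $\mG$. Applying it repeatedly gives the binary digits of $\xi$.

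\begin{thm}[\cite{Sew19}, see also \cite{KiW02}]\label{thm:relkrieger}
Let $a$ take finitely many values, with $h_\mu(a)>0$, and let $\mG\subset\mB(a)$ be invariant. If $h(a\,|\,\mG)<-p\log p-(1-p)\log(1-p)$, then there is $E\in\mB(a)$ with $\mu(E)=p$ and $\mG\vee\mB(1_E)=\mB(a)$ modulo $\mu$.
\end{thm}

\section{Stationary codes reading few coordinates}\label{sec:hash}

The classical constructions read a window whose length depends on how fast the block entropies of the source converge. They therefore give no control of regularity. Two uniformly close orbits may fall on different sides of the boundary of a partition at a small proportion of times, and a long window will contain such times. We need a code for which the \emph{number} of coordinates read is bounded in advance, although their positions may depend on the source. In this section all implied constants are absolute, and $t_+=\max(t,0)$.

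\begin{thm}\label{thm:hash}
Let $\Lambda\ge16$ be an integer and $m=\Lambda^{48}$. Let $a:\mX\to A$ be Borel with $|A|\le2^\Lambda$, let $\mG$ be an invariant $\sigma$-algebra, and let $N:\mX\to\{1,\dots,2^\Lambda\}$ be $\mG$-measurable. Then there are an integer $n\ge1$ and a function of the form
\[ b=\Phi\big(N;a,a\circ T^n,\dots,a\circ T^{(m-1)n}\big),\qquad b(x)\in\{1,\dots,N(x)\},\]
such that
\[ h(a\,|\,\mG\vee\mB(b))\le\Big(h(a\,|\,\mG)-\int\log N\,d\mu\Big)_++O(1/\Lambda).\]
\end{thm}

The step $n$ is supplied by an ergodic theorem with a universal rate.

\begin{lem}\label{lem:lln}
For $W\in L^2(\mu)$ and $\ell\ge4$ there are arbitrarily large $n$ with
\[\Big\|\frac1\ell\sum_{i<\ell}W\circ T^{in}-\int W\,d\mu\Big\|_2=O\big(\ell^{-1/6}\|W\|_2\big).\]
\end{lem}

\begin{proof}
The square of the left side is $\int F(n\theta)\,d\tau(\theta)$, where $F(\theta)=|\ell^{-1}\sum_{s<\ell}e^{2\pi\mathrm{i}s\theta}|^2$ and $\tau$ is the spectral measure of $W-\int W\,d\mu$ on $\R/\Z$. By ergodicity $\tau(\{0\})=0$. Let $\mathcal N$ be the set of positive integers with no prime factor at most $\sqrt\ell$. By Mertens' theorem its density is at least $c/\log\ell$.

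If $\theta\ne0$ has order at most $\sqrt\ell$ in $\R/\Z$ and $n\in\mathcal N$, then $n\theta$ is at distance at least $\ell^{-1/2}$ from $0$, so $F(n\theta)\le1/\ell$. For every other $\theta\neq0$, the mean of $F(n\theta)$ over all $n\ge1$ equals
\[\ell^{-2}\,\big|\{(s,s'):0\le s,s'<\ell,\ (s-s')\theta=0\}\big|\le2\ell^{-1/2}.\]
Thus for all $\theta\ne0$ the upper mean of $F(n\theta)$ over $\mathcal N$ is $O(\ell^{-1/2}\log\ell)=O(\ell^{-1/3})$. Since $0\le F\le1$, the reverse Fatou lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hash}]
Put $\ell=\Lambda^{24}$ and $M=\ell^3$, so that $m=\ell^2$. Choose $L$ such that the $\sigma$-algebra $\mF$ generated by $\mG$ and $a\circ T^{-1},\dots,a\circ T^{-L}$ satisfies $H(a\,|\,\mF)\le h(a\,|\,\mG)+1/\Lambda$. Define
\[ q_x(s)=\Big(1-\frac1\Lambda\Big)\mu(a=s\,|\,\mF)(x)+\frac1{\Lambda|A|},\qquad W(x)=-\log q_x(a(x))-\log N(x).\]
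Then $|W|\le2\Lambda$, and $w=\int W\,d\mu$ satisfies $w\le h(a\,|\,\mG)-\int\log N\,d\mu+3/\Lambda$. Choose $n\ge L\Lambda^2$ as in Lemma \ref{lem:lln}.

Given $x$ and $0\le i<M$, write
\[Z_i=a(T^{in}x),\quad N_i=N(T^{in}x),\quad q_i=q_{T^{in}x},\quad W_i(s)=-\log q_i(s)-\log N_i.\]
The $N_i$ and $q_i$ are measurable with respect to $\mF'=\bigvee_{i<M}T^{-in}\mF$. Cut $\{0,\dots,M-1\}$ into consecutive blocks $I$ of length $\ell$, and call $z\in A^M$ \emph{typical} if
\[\sum_I\Big(\sum_{i\in I}W_i(z_i)-\ell w\Big)_+\le M/\Lambda.\]
For $z=Z$ the left side has expectation $O(M\Lambda^{-3})$. Hence $Z$ fails to be typical with probability $O(\Lambda^{-2})$.

Choose the values $\Phi(r;v)\in\{1,\dots,r\}$, for $r\le2^\Lambda$ and $v\in A^m$, independently and uniformly. The \emph{windows} of $z\in A^M$ are the words $(z_i,\dots,z_{i+m-1})$ with $0\le i\le M-m$. The \emph{hash} of $z$ is the sequence of values $\Phi(N_i;z_i,\dots,z_{i+m-1})$. Let $Y_\Phi(x)$ be the number of typical words with the same hash as $Z$. We claim that for each $x$
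\begin{equation}\label{eq:list}
\mathbb E_\Phi Y_\Phi(x)\le2^{Mw_++O(M/\Lambda)}.
\end{equation}

Call a window of $z$ \emph{old} if it equals a window of $Z$ or an earlier window of $z$. Select old windows which cover the same positions as all the old windows and cover no position more than twice. There are at most $2M/m=2\ell$ of them. The \emph{pattern} of $z$ records, for each selected window, its position and the location of one copy of it in $Z$ or earlier in $z$. There are at most $(2M^2+1)^{2\ell}=2^{O(M/\Lambda)}$ patterns. The pattern determines the set $V$ of positions not covered by old windows, which is a union of at most $\ell+1$ intervals. Given $Z$, the pattern and $z|_V$, one recovers $z$ by copying symbols from left to right.

A window starting in $V$ is not old. The values of $\Phi$ on these windows are therefore independent of each other and of the hash of $Z$. So $z$ and $Z$ have the same hash with probability at most
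\[\prod_{i\in V,\ i\le M-m}\frac1{N_i}\le2^{m\Lambda}\,2^{\sum_{i\in V}W_i(z_i)}\prod_{i\in V}q_i(z_i).\]
All but $2\ell(\ell+1)$ points of $V$ lie in blocks contained in $V$. For typical $z$ this gives $\sum_{i\in V}W_i(z_i)\le Mw_++O(M/\Lambda)$. The products $\prod_{i\in V}q_i(z_i)$ sum to $1$ over all choices of $z|_V$. Summing over $z|_V$ and over patterns proves \eqref{eq:list}.

By Jensen's inequality and Fubini's theorem, we can fix $\Phi$ with $\int\log(1+Y_\Phi)\,d\mu\le Mw_++O(M/\Lambda)$. The hash of $Z$ consists of values $b(T^{in}x)$. Distinguishing whether or not $Z$ is typical, we obtain
\[ H(Z\,|\,\mF'\vee\mB(b))\le1+O(\Lambda^{-2})M\Lambda+\int\log(1+Y_\Phi)\,d\mu\le Mw_++O(M/\Lambda).\]
Finally, the words $Z\circ T^r$, $0\le r<n$, together form the word $(a\circ T^i)_{0\le i<nM}$. For $r\ge L$, the $\sigma$-algebra generated by $\mG$ and the words $Z\circ T^{r'}$ with $0\le r'<r$ contains $T^{-r}\mF'$. The chain rule gives
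\[ h(a\,|\,\mG\vee\mB(b))\le\frac{LM\Lambda+nH(Z\,|\,\mF'\vee\mB(b))}{nM}\le w_++O(1/\Lambda).\qedhere\]
\end{proof}

The proof combines random binning \cite{Cov75}, interleaving, and the description of repeated words by pointers \cite{ZL77}. Block codes which are insensitive to changes of a few symbols were studied for i.i.d.\ sources in \cite{MM08}.

\section{The factor theorem}\label{sec:sinai}

\begin{thm}\label{thm:sinai}
Assume that $(\mX,\rho)$ has tame growth of covering numbers and that $\mu$ is ergodic with $0<\lM\le\infty$. Let $\nu$ be any Borel probability measure on $[0,1]^D$. Then there is an observable $f$ such that the process $(f\circ T^n)_{n\in\Z}$ is i.i.d.\ with marginal $\nu$, and $f$ is $\alpha$-H\"older for every $\alpha>0$ with
\[\alpha\,\ud(\nu)<\lM.\]
No observable generating this process is $\alpha$-H\"older if $\alpha\,\ld(\nu)>\lM$. In particular, if $d(\nu)$ exists and is positive, the supremum of the possible exponents is $\lM/d(\nu)$.
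\end{thm}

The theorem yields a formula for the lower dimension in which no exceptional sets appear.

\begin{cor}\label{cor:continuous}
Assume tame growth of covering numbers and let $\mu$ be ergodic. For every $D\ge1$,
\[\min\big(D,\lM\big)=\sup_g\ld(g),\]
where $g$ ranges over the continuous maps $\mX\to[0,1]^D$ which are Lipschitz for $\rho_\infty$ on all of $\mX$.
\end{cor}

\begin{proof}
The inequality $\ge$ follows from Proposition \ref{prop:monotone}. Conversely, let $0<d<\min(D,\lM)$ and choose $\nu$ with $d(\nu)=d$. Theorem \ref{thm:sinai} gives a Lipschitz observable $f$ with $\ld(f)=d$. By Remark \ref{rem:extension}, it agrees with an admissible $g$ off a set of measure less than $\delta$. Then $H(f^{-1}Q_k\,|\,g^{-1}Q_k)\le1+\delta Dk$, so $\ld(g)\ge d-\delta D$.
\end{proof}

The proof of Theorem \ref{thm:sinai} takes four lemmas. The first uses tame growth to find partitions which have very small boundaries and nearly minimal entropy. Fix $D$ and put
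\[ \#_j=\#(\mX,\rho,2^{-j^2-2}),\qquad \Lambda_j=\Big\lceil16Dj^4\sum_{l\le j}\log(2\#_l)\Big\rceil,\qquad r_j=2^{-j^2}\Lambda_j^{-51}.\]
By tame growth $\log\Lambda_j=o(j^2)$, so $r_j$ decreases and $\log(1/r_j)\sim j^2$.

\begin{lem}\label{lem:partitions}
There are finite Borel partitions $P_1,P_2,\dots$, each refining the previous one, and Borel sets $\partial_j$ with the following properties.
\begin{enumerate}[(i)]
\item $\diam(P_j)\le2^{-j^2}$ and $\log|P_j|\le\Lambda_j$.
\item $\mu(\partial_j)\le\Lambda_j^{-50}$, and $P_j(y)=P_j(x)$ whenever $x\notin\partial_j$ and $\rho(x,y)\le r_j$.
\item The numbers $H_j=h_\mu(P_j)$ satisfy $\liminf H_j/j^2\ge\lM$ and $\limsup H_j/j^2\le\uM$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the random partitions of \cite{CKR05}. Let $\eps=2^{-l^2}$, and choose at most $\#_l$ centres such that every point is within $\eps/4$ of one of them. Order the centres at random and choose $R$ uniformly in $[\eps/4,\eps/2]$, independently of the order. Assign each point to the first centre within distance $R$. This gives a partition $P'_l$ of diameter at most $\eps$.

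Given $x$ and $r$, let $z$ be the first centre within distance $R+r$ of $x$. If $\rho(x,z)\le R-r$, then the whole closed $r$-ball around $x$ is assigned to $z$. Otherwise call $x$ \emph{$(l,r)$-bad}. In that case, if $z$ is the $i$-th nearest centre to $x$, then $|R-\rho(x,z)|\le r$ and $z$ precedes the $i-1$ nearer centres. Hence $x$ is $(l,r)$-bad with probability at most $\sum_{i\le\#_l}8r/(\eps i)\le8(r/\eps)\log(2\#_l)$.

Let $P_j=\bigvee_{l\le j}P'_l$, and let $\partial_j$ be the set of points which are $(l,r_j)$-bad for some $l\le j$. The expectation of $\sum_j\Lambda_j^{50}\mu(\partial_j)$ is at most $\sum_j1/(2j^4)<1$. So some realization satisfies (i) and (ii). If $\diam(P)\le r_j$, then $P$ determines $P_j$ off $\partial_j$, and $H(P_j\,|\,P)\le1+\mu(\partial_j)\Lambda_j\le2$. Therefore $h_\mu(2^{-j^2})\le H_j\le h_\mu(r_j)+2$, which gives (iii).
\end{proof}

\begin{lem}\label{lem:regular}
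Let $v_1,v_2,\dots$ be Borel functions on $\mX$, each with finitely many values. Suppose that for all large $j$, the function $v_j$ agrees off a set $B_j$ with a function of $v_{j-1}$ and of at most $2\Lambda_j^{48}$ of the symbols $P_j\circ T^i$, where $\sum_j\mu(B_j)<\infty$. Let $f$ be an observable such that, on a set of full measure, $\|f(x)-f(y)\|\le2^{-L_j}$ whenever $v_l(x)=v_l(y)$ for all $l\le j$. Then $f$ is $\alpha$-H\"older for every $0<\alpha<\liminf L_j/j^2$.
\end{lem}

\begin{proof}
Let $B_j'$ be the union of $B_j$ and the sets $T^{-i}\partial_j$, over the times $i$ which are read at step $j$. Then $\mu(B_j')\le\mu(B_j)+2\Lambda_j^{-2}$, which is summable. Given $\delta$, we can choose a large $J$ and a compact set $K$ with $\mu(K)>1-\delta$, contained in the given set of full measure and disjoint from $\bigcup_{j>J}B'_j$, on which $v_1,\dots,v_J$ are continuous.

Let $j$ be large, and let $x,y\in K$ satisfy $r_{j+1}<\rho_\infty(x,y)\le r_j$. Then $v_l(x)=v_l(y)$ for $l\le J$ by uniform continuity. The same holds for $J<l\le j$ by induction and Lemma \ref{lem:partitions}(ii). Thus $\|f(x)-f(y)\|\le2^{-L_j}\le r_{j+1}^\alpha\le\rho_\infty(x,y)^\alpha$. Larger distances are absorbed into the constant.
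\end{proof}

Let $\mG$ be an invariant $\sigma$-algebra and $p$ a $\mG$-measurable function whose values are probability vectors on a finite set $B$. We say that $u:\mX\to B$ has \emph{type $p$ over $\mG$} if, conditionally on $\mG$, the variables $u\circ T^i$ are independent with laws $p\circ T^i$. In the next two lemmas we assume that $h_\mu(T)=\infty$ and that $\mG$ has finite entropy. Total variation distance is denoted by $\TV$. The first lemma is the standard sequential coupling (compare \cite{Mar86}), realized inside the system.

\begin{lem}\label{lem:correct}
Let $b:\mX\to B$ be Borel, and let $p'$ be its conditional law given $\mG$ and $(b\circ T^i)_{i<0}$. Then there is $u$ of type $p$ over $\mG$ with $\mu(u\ne b)=\int\TV(p,p')\,d\mu$.
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:relsinai} to $\mG\vee\mB(b)$ to get $\xi$. Let $\mF$ be generated by $\mG$ and all $b\circ T^i$, $\xi\circ T^i$ with $i<0$. Conditionally on $\mF$, the variable $b$ has law $p'$, and $\xi$ is uniform and independent of $b$. Use $\xi$ to realize a maximal coupling of $p'$ and $p$. This gives a function $u$ of $(p,p',b,\xi)$ which has conditional law $p$ given $\mF$ and differs from $b$ with the stated probability. All $u\circ T^i$ with $i<0$ are $\mF$-measurable, so $u$ has type $p$ over $\mG$.
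\end{proof}

\begin{lem}\label{lem:simulate}
There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge16$ be an integer, let $a:\mX\to A$ be Borel, and let $|A|,|B|\le2^\Lambda$. Let $c$ be a $\mG$-measurable function with finitely many values, and for each value let $p_c$ be a probability vector on $B$. Suppose that
\[h(a\,|\,\mG)\ge\int H(p_c)\,d\mu+C_0\log\Lambda.\]
Then there is $u$ of type $p_c$ over $\mG$ which agrees, off a set of measure at most $C_0\Lambda^{-1/2}$, with a function of $c$ and of at most $2\Lambda^{48}$ of the symbols $a\circ T^i$.
\end{lem}

\begin{proof}
We first treat uniform laws. Let $N$ be as in Theorem \ref{thm:hash}, with $\int\log N\,d\mu\le h(a\,|\,\mG)$. The function $b$ given by that theorem satisfies
\[h(b\,|\,\mG)=h(a\,|\,\mG)-h(a\,|\,\mG\vee\mB(b))\ge\int\log N\,d\mu-O(1/\Lambda).\]
With $p'$ as in Lemma \ref{lem:correct}, the difference $\int\log N\,d\mu-h(b\,|\,\mG)$ is the mean relative entropy of $p'$ with respect to the uniform law on $\{1,\dots,N\}$. By Pinsker's inequality and Lemma \ref{lem:correct}, a change of $b$ on a set of measure $O(\Lambda^{-1/2})$ gives it this uniform type over $\mG$.

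Next we approximate $p_c$ by a mixture of uniform laws. Discard the elements $s\in B$ with $p_c(s)<1/(\Lambda|B|)$, whose total mass is at most $1/\Lambda$. Group the others according to $\lfloor\Lambda\log(1/p_c(s))\rfloor$. There are at most $2\Lambda^2$ groups, and $p_c$ is constant on each of them up to a factor $2^{1/\Lambda}$. Normalize the masses of the groups and round them to multiples of $\Lambda^{-4}$ with sum $1$. We obtain nonempty sets $S(c,t)\subset B$, $1\le t\le\Lambda^4$, such that the average $\tilde p_c$ of the uniform laws on these sets satisfies $\TV(\tilde p_c,p_c)=O(1/\Lambda)$. By concavity of entropy and Fano's inequality,
\[\Lambda^{-4}\sum_t\log|S(c,t)|\le H(\tilde p_c)\le H(p_c)+O(1).\]

Apply the first paragraph with $N=\Lambda^4$ to get a function $t$ of uniform type over $\mG$. If $C_0$ is large enough, then
\[h(a\,|\,\mG\vee\mB(t))\ge h(a\,|\,\mG)-4\log\Lambda\ge\int\log|S(c,t)|\,d\mu.\]
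So we can apply it again, over $\mG\vee\mB(t)$ and with $N=|S(c,t)|$, to get a function $v$. The $v$-th element of $S(c,t)$ has type $\tilde p_c$ over $\mG$. Off a set of measure $O(\Lambda^{-1/2})$ it is a function of the required form. Lemma \ref{lem:correct} turns its type into $p_c$ by a further change on a set of measure $O(1/\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sinai}]
The negative statement is Proposition \ref{prop:monotone}. For the construction, note that $h_\mu(T)=\infty$ because $\lM>0$. Let $k'_j$ be the largest integer $0\le k\le j^3$ with
\[H_\nu(Q_k)+C_0\log\Lambda_j\le H_j,\]
or $0$ if there is none. Put $k_j=\min_{l\ge j}k'_l$ and $k_0=0$. This sequence is nondecreasing. By Lemma \ref{lem:partitions}(iii), if $\alpha\ud(\nu)<\lM$, then $k_j\ge\alpha j^2$ for all large $j$.

We construct functions $u_j:\mX\to Q_{k_j}$ such that $u_j(x)\subset u_{j-1}(x)$ almost everywhere and the process $(u_j\circ T^i)$ is i.i.d., each cube having probability equal to its $\nu$-measure. Start with the constant $u_0$, and put $u_j=u_{j-1}$ if $k_j=k_{j-1}$. Otherwise let $c=u_{j-1}$ and $\mG=\mB(c)$, and let $p_c$ be the law $\nu(\,\cdot\,|\,c)$ on $Q_{k_j}$. We have $\log|Q_{k_j}|\le Dj^3\le\Lambda_j$ and
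\[h(P_j\,|\,\mG)\ge H_j-H_\nu(Q_{k_{j-1}})\ge\int H(p_c)\,d\mu+C_0\log\Lambda_j.\]
Lemma \ref{lem:simulate} with $a=P_j$ gives the required $u_j$.

Let $f(x)$ be the point to which the cubes $u_j(x)$ shrink. Then $(f\circ T^i)$ is i.i.d.\ with marginal $\nu$. As $\sum_j\Lambda_j^{-1/2}<\infty$, Lemma \ref{lem:regular} applies with $v_j=u_j$ and $L_j=k_j$. It gives all the stated exponents, since they form an open interval.
\end{proof}

A static relative of Theorem \ref{thm:sinai} is the theorem of Keleti, M\'ath\'e and Zindulka \cite{KMZ14} that a compact metric space of Hausdorff dimension greater than $D$ admits a Lipschitz map onto $[0,1]^D$. In dynamics, requiring regularity can destroy Sinai's theorem, as Gabor showed for finitary maps \cite{Gab19}. The next two examples show that neither the metric $\rho_\infty$ nor tame growth can be dispensed with here.

\begin{example}
\emph{The theorem fails if $\rho_\infty$ is replaced by $\rho$ in Definition \ref{def:holder}.} Let $\omega$ be a Haar-random $2$-adic integer, let $M_j=j!$, and let $c_j(i)$ be the coefficient of $2^{M_{j+1}}$ in $\omega+i$. Define $x_i\in[0,1]$ as follows. Its first binary digit is $0$. Its digits in positions $(M_j,M_{j+1}]$ are independent fair bits if $c_j(i)=1$, and are $0$ otherwise. The law $\mu$ of $(x_i)$ is ergodic, being a factor of the product of an odometer and a Bernoulli shift. The first $k$ digits have entropy rate $(k-1)/2$, so $\lM=1/2$.

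Suppose that $f:[0,1]^\Z\to[0,1]$ satisfies a H\"older condition of exponent $\alpha$ for the metric \eqref{eq:metric} on a set $K$ with $\mu(K)>0.9$. Put $n=M_{j+1}$. With probability at least $0.3-o(1)$, the function $c_j$ vanishes on $[-n,n^2+n)$ and $\sigma^ix\in K$ for at least half of the $i\in[0,n^2)$. On this event the first $n$ digits of the coordinates in $[-n,n^2+n)$ take $2^{o(n^3)}$ values. Together with the set of these $i$, they determine each corresponding $f(\sigma^ix)$ up to $O(2^{-\alpha n})$. Hence on this event the vector $(f(\sigma^ix))_{0\le i<n^2}$ lies in a set of volume at most $2^{-\alpha n^3/2+o(n^3)}$. So the process is not i.i.d.\ uniform, whatever the value of $\alpha>0$.
\end{example}

\begin{example}
\emph{The theorem fails without tame growth}, in contrast with the variational principle \cite[Theorem 3.1]{GS21}. Let $S_j$ be the Euclidean sphere of radius $2^{-j}$ in $\R^{n_j}$, let $\gamma_j=n_j^{-1/2}$, and let $K_j\subset S_j$ be a finite $\gamma_j$-net. Choose $n_j$ increasing so fast that $\gamma_j\le2^{-j}/100$ and $\sum_{l<j}\log|K_l|=o(\log n_j)$. Give $K_j$ the image of the uniform measure under a nearest point map. Let $\mX=(\prod_jK_j)^\Z$, with the shift, the product measure and the metric $\sup_{i,j}2^{-|i|}|x_{i,j}-y_{i,j}|$. A subset of $K_j$ of diameter at most $2^{-j-1}$ has measure at most $2^{-cn_j}$, with $c>0$ absolute. Hence $h_\mu(2^{-j-1})\ge cn_j$ and $\lM=\infty$.

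Let $f$ be $\alpha$-H\"older, where we may assume $\alpha\le1$. Given $\delta$, take $g$ as in Remark \ref{rem:extension}. By freezing all but finitely many coordinates, we change $g$ by at most $\gamma_j^\alpha$ and keep its H\"older constant. Every finite product of spheres $S_l$ with $l\ge j$ has Ricci curvature at least $\gamma_j^{-2}$. By \cite{GM83}, there is $t=t(\delta)$ such that in such a product the $t\gamma_j$-neighbourhood of any set of measure at least $1/2$ has measure at least $1-\delta$. The nearest point maps increase distances by at most $2\gamma_j$. Taking conditional medians, we see that off a set of measure $3\delta$, $f$ is within $O(\gamma_j^\alpha)$ of a function of the coordinates $x_{i,l}$ with $l<j$. These coordinates generate a factor of entropy $o(\log(1/\gamma_j))$. Looking at $k=\lfloor\alpha\log(1/\gamma_j)\rfloor$ gives $\ld(f)\le3\delta D$. Thus every H\"older observable has $\ld(f)=0$.
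\end{example}

\section{The generator theorem}\label{sec:krieger}

\begin{thm}\label{thm:krieger}
Assume that $(\mX,\rho)$ has tame growth of covering numbers and that $\mu$ is ergodic with $0<\lM\le\uM<\infty$. Let $0<s\le D$. Then there are an observable $f:\mX\to[0,1]^D$ and an invariant Borel set $\mX_0$ of full measure such that
\begin{enumerate}[(i)]
\item $f$ is $\alpha$-H\"older for every $0<\alpha<\lM/s$;
\item for every $\beta>\uM/s$ there is $C$ with
\begin{equation}\label{eq:decode}
\rho_\infty(x,y)^\beta\le C\sup_{n\in\Z}\|f(T^nx)-f(T^ny)\|\quad\text{for all }x,y\in\mX_0.
\end{equation}
\end{enumerate}
Conversely, if an observable satisfies \eqref{eq:decode} on a set of full measure, then $\lM\le\beta\ld(f)$ and $\uM\le\beta\ud(f)\le\beta D$.
\end{thm}

Taking $s=D$ shows that the infimum of the exponents $\beta$ achievable with $D$ real measurements per unit time is exactly $\uM/D$. If $\lM=\uM\le D$, we may instead take $s$ to be this common value. The system is then isomorphic to a stationary process in $[0,1]^D$, with exponents arbitrarily close to $1$ in both directions. By Proposition \ref{prop:monotone} and the converse above, this process has information dimension rate $s$.

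\begin{proof}
Take the partitions $P_j$ of Lemma \ref{lem:partitions}. Theorem \ref{thm:hash}, with $a=P_j$, $\mG=\mB(P_{j-1})$ and the constant $N_j=2^{\lceil H_j-H_{j-1}\rceil}$, gives a function $b_j$ of $\Lambda_j^{48}$ symbols $P_j\circ T^i$ with
\[h\big(P_j\,|\,\mB(P_{j-1})\vee\mB(b_j)\big)=O(1/\Lambda_j)=O(j^{-4}).\]
By Theorem \ref{thm:relkrieger}, there is $j_0$ such that for every $j>j_0$ we can find a Borel set $E_j$ of measure $j^{-2}$ for which $v_j=(b_j,1_{E_j})$ satisfies $\mB(P_{j-1})\vee\mB(v_j)=\mB(P_j)$. Put $v_j=P_j$ for $j\le j_0$. By induction, there is an invariant set $\mX_0$ of full measure on which, for every $j$, the sequences $(v_l(T^nx))_{n\in\Z}$ with $l\le j$ determine the sequence $(P_j(T^nx))_{n\in\Z}$.

Let $V_j$ be the alphabet of $v_j$, so that $|V_j|=2N_j$ for $j>j_0$. Put
\[t_j=\big\lceil s^{-1}\log|V_j|\big\rceil+1,\qquad L_j=t_1+\dots+t_j=H_j/s+O(j).\]
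Since $s\le D$, there are injections $e_j:V_j\to\{0,2,4,\dots,2^{t_j}-2\}^D$. Define
\[f(x)=\sum_{j\ge1}2^{-L_j}e_j(v_j(x)).\]
The terms after the $j$-th have their sum in $[0,2^{-L_j}]^D$. Hence $\|f(x)-f(y)\|\le2^{-L_j}$ if $v_l(x)=v_l(y)$ for all $l\le j$, and $\|f(x)-f(y)\|\ge2^{-L_j}$ otherwise. The first inequality and Lemma \ref{lem:regular} give (i).

If $x,y\in\mX_0$ and $\rho_\infty(x,y)>2^{-j^2}$, then their $P_j$-sequences differ. By the second inequality, the supremum in \eqref{eq:decode} is at least $2^{-L_j}$. Take the least such $j$ and note that $L_j\le\beta(j-1)^2+O(1)$ by Lemma \ref{lem:partitions}(iii). This gives (ii).

For the converse, let $\mG=\mB(f^{-1}Q_k)$ and $\eps=(C2^{-k})^{1/\beta}$. By \eqref{eq:decode}, for almost every $x$ the conditional measure of $\mu$ given $\mG$ at $x$ is carried by the closed $\eps$-ball around $x$. Cover $\mX$ by finitely many Borel sets $A_i$ of diameter at most $\eps$. Assign to $x$ the first $i$ with $\mu(A_i\,|\,\mG)(x)>0$. This partition is $\mG$-measurable, and after a change on a null set it has diameter at most $3\eps$. So $h_\mu(3\eps)\le h_\mu(f^{-1}Q_k)$, and both inequalities follow as $k\to\infty$.
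\end{proof}

Block codes with Lipschitz or H\"older decoders are studied in \cite{WV10, GS20}. Theorem \ref{thm:krieger} provides a single stationary code which recovers almost every orbit exactly.

\section{The isomorphism theorem}\label{sec:ornstein}

In this section only the product metric \eqref{eq:metric} is used.

\begin{thm}\label{thm:ornstein}
Let $\nu$ and $\nu'$ be Borel probability measures on $[0,1]^D$ and $[0,1]^{D'}$ whose information dimensions exist and are positive. The following are equivalent.
\begin{enumerate}[(i)]
\item $d(\nu)=d(\nu')$.
\item There are shift-invariant Borel sets $\mX_0$ and $\mX_0'$, of full measure for $\nu^\Z$ and $(\nu')^\Z$, and a homeomorphism $\phi:\mX_0\to\mX_0'$ which commutes with the shift, carries $\nu^\Z$ to $(\nu')^\Z$ and satisfies
\begin{equation}\label{eq:quasi}
\lim_{\mX_0\ni y\to x}\frac{\log\rho(\phi x,\phi y)}{\log\rho(x,y)}=1\quad\text{for every }x\in\mX_0.
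\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{eq:quasi} is a pointwise form of the \emph{quasi-Lipschitz} equivalence under which Xi \cite{Xi07} classified dust-like self-conformal sets by their dimension. The measures in Theorem \ref{thm:ornstein} need not be exact dimensional and may have atoms. For example, Lebesgue measure on $[0,1]$, the natural measure on the four-corner Cantor set of ratio $1/4$, and $\frac12\delta_0+\frac12\Leb$ on $[0,1]^2$ give Bernoulli shifts which are isomorphic in this sense. In the last case half of the coordinates carry no information at fine scales, so information has to be moved between coordinates at every scale.

We compare each process with a common model. Let $d=d(\nu)$. Say that $x,y\in([0,1]^D)^\Z$ are \emph{$n$-close} if $\|x_i-y_i\|\le2^{|i|-n}$ for all $i$. In the model space $([0,1)^\Z,\Leb^\Z)$, say that $U,U'$ are \emph{$n$-close} if $|U_i-U_i'|\le2^{d(|i|-n)}$ for all $i$.

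\begin{prop}\label{prop:model}
There is a shift-commuting Borel bijection $\psi$ between invariant sets of full measure, carrying $\nu^\Z$ to $\Leb^\Z$, with the following property. Let $x$ be in its domain and let $\eps>0$. For all large $n$ and all $y$ in the domain, if one of the pairs $(x,y)$ and $(\psi x,\psi y)$ is $n$-close, then the other is $(1-3\eps)n$-close.
\end{prop}

We first describe the code. For $k\ge1$ let $\mD_k$ be the dyadic grid of side $2^{-k}$ in $\R^D$, translated by a fixed vector, and let $\mD_0$ be the trivial partition. The elements of $\mD_k$ of positive $\nu$-measure are the \emph{cells of level $k$}. Each cell has at most $3^D$ children. Let $\Delta_k$ be the set of points within distance $k^{-10}2^{-k}$ of the boundaries of $\mD_k$. For a uniformly random translation in $[0,1]^D$, the expectation of $\nu(\Delta_k)$ is at most $2Dk^{-10}$. We fix a translation with
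\begin{equation}\label{eq:grid}\sum_kk^2\nu(\Delta_k)<\infty.\end{equation}
Put $S_k(z)=-\log\nu(\mD_k(z))$ and $H(k)=\int S_k\,d\nu=dk+o(k)$.

Let $\eta(k)=\sup_{k'\ge k}|H(k')/(dk')-1|$. Starting from a large $k_1$, define $k_{j+1}=k_j+g_j$ with $g_j=\lceil k_j(8\eta(k_j)+1/\log k_j)\rceil$. Then $g_j=o(k_j)$ and $j=O(\log^2k_j)$, and
\begin{equation}\label{eq:gaps}
\frac{k_j}{\log k_j}\le g_j\le k_j,\qquad|H(k)-dk|\le\frac{dg_j}4\quad\text{for }k\in\{k_j,k_{j+1}\}.
\end{equation}

Each site $i\in\Z$ holds a cell $A_i$, initially of level $0$, and an interval $J_i$, initially $[0,1)$. A \emph{transfer} from $i$ to $i'$ does the following. It cuts $J_{i'}$ into consecutive half-open pieces proportional to the $\nu$-measures of the children of $A_i$, listed in a fixed order. It then selects a child, replaces $A_i$ by that child, and replaces $J_{i'}$ by the corresponding piece. The numbers $-\log\nu(A_i)$ and $-\log|J_{i'}|$ increase by the same amount, which we call the \emph{cost} of the transfer. With input $x$, the selected child is the one containing $x_i$. With input $U$, it is the one whose piece contains $U_{i'}$.

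The code runs in stages $j=1,2,\dots$. Put $(p_j,q_j)=(k_j,k_{j+1})$ for odd $j$ and $(p_j,q_j)=(k_{j+1},k_j)$ for even $j$. Both sequences are nondecreasing. During stage $j$, a cell is \emph{full} if it has level $p_j$, and an interval is \emph{full} if its length is at most $2^{-dq_j}$. The stage consists of rounds $r=0,1,\dots,R_j$, where $R_j=\lfloor k_j^{1/3}\rfloor$. In round $r$, simultaneously for all $i$, transfers are made from $i$ to $i+r$ as long as neither $A_i$ nor $J_{i+r}$ is full. A round takes at most $p_j$ parallel steps. The \emph{history} is the record of all the transfers.

\begin{lem}\label{lem:history}
The history has the same law for input $x\sim\nu^\Z$ as for input $U\sim\Leb^\Z$. Moreover, let $w_j=\sum_{l\le j}R_l^2=o(k_j)$. Suppose that for all $|i'-i|\le w_j$, the point $y_{i'}$ lies in the cell $A_{i'}$ produced by $x$ at the end of stage $j$. Then $x$ and $y$ produce the same pair $(A_i,J_i)$ at the end of stage $j$. The same holds for inputs $U,U'$, with intervals in place of cells.
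\end{lem}

\begin{proof}
We argue by induction over the parallel steps. Given the history so far, the $x_i$ are independent with laws $\nu(\,\cdot\,|A_i)$ in the first case, and the $U_i$ are independent and uniform on $J_i$ in the second. The transfers in the next step involve distinct cells and distinct intervals. In both cases their outcomes are therefore conditionally independent, with the same probabilities, and the description of the conditional laws persists.

The pair $(A_i,J_i)$ after round $r$ is determined by the pairs at the sites $i-r$, $i$, $i+r$ before the round and by the selections made there. Under the stated hypothesis, equal states lead to equal selections. So the interval of sites on which the two runs agree loses at most $r$ sites at each end in round $r$, and at most $w_j$ in total.
\end{proof}

We need the following estimates. For $\nu^\Z$-almost every $x$, all large $k$ and all $1\le l\le k$,
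\begin{align}
S_l(x_i)-S_{l-1}(x_i)&\le6\log k&&\text{for }|i|\le2k^3,\label{eq:cost}\\
\Big|\sum_{i\in I}\big(S_l(x_i)-H(l)\big)\Big|&\le l(\log k)^2\sqrt{|I|}&&\text{for integer intervals }I\subset[-k^3,k^3].\label{eq:fluct}
\end{align}
Indeed, each of the $O(k^4)$ inequalities \eqref{eq:cost} fails with probability at most $3^Dk^{-6}$. When they all hold, $S_l(x_i)$ equals its truncation at height $6l\log k$. Since $\nu(S_l>t)\le(2^l+1)^D2^{-t}$, truncation changes the mean by $O(k^{-6})$. By Hoeffding's inequality, each of the $O(k^7)$ inequalities \eqref{eq:fluct} fails for the truncated variables with probability at most $2\exp(-(\log k)^2/72)$. The Borel--Cantelli lemma now applies.

The main point is that so few rounds suffice, although the transfers of earlier stages accumulate.

\begin{lem}\label{lem:full}
Almost surely, for all large $j$ and all $|i|\le k_j^2$, at the end of stage $j$ the cell $A_i$ is full if $j$ is odd, and the interval $J_i$ is full if $j$ is even.
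\end{lem}

\begin{proof}
Put $k=k_{j+1}$ and $L=\log k$. We take $j$ large, assume \eqref{eq:cost} and \eqref{eq:fluct}, and work with sites in $[-k^3,k^3]$. For $l\le j$, let $s_l(i)=-\log\nu(A_i)$ and $t_l(i)=-\log|J_i|$ at the end of stage $l$. Let $F_l(i)$ be the total cost of the transfers made in stages $1,\dots,l$ from a site $\le i$ to a site $>i$. Then
\begin{equation}\label{eq:flux}F_l(i)-F_l(i-1)=s_l(i)-t_l(i).\end{equation}
A full interval receives no transfer, and by \eqref{eq:cost} a transfer costs at most $6L$. So $t_l\le dq_l+6L$, also at sites within distance $R_l$ of our range. Since transfers travel at most $R_l$ sites,
\begin{equation}\label{eq:crude}0\le F_l(i)\le k^{1/3}(dk_{l+1}+6L).\end{equation}
Let $l_0$ be the last index with $k_{l_0}\le\sqrt k$. By \eqref{eq:crude}, $F_{l_0}\le k$.

Let $l_0<l\le j$, so that $6L\le dg_l/4$. Call an integer interval $I=(a,b]$ a \emph{run of stage $l$} if at the end of that stage all $J_i$ with $i\in I$ are full (for odd $l$), or all $A_i$ with $i\in I$ are full (for even $l$). For a run, \eqref{eq:flux} gives
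\begin{align*}
F_l(b)-F_l(a)&\le\sum_{i\in I}\big(S_{k_l}(x_i)-dk_{l+1}\big)&&(l\text{ odd}),\\
F_l(a)-F_l(b)&\le\sum_{i\in I}\big(dk_l+6L-S_{k_{l+1}}(x_i)\big)&&(l\text{ even}).
\end{align*}
By \eqref{eq:gaps} and \eqref{eq:fluct}, in both cases the right side is at most
\begin{equation}\label{eq:drift}
k_l\Big(2L^2\sqrt{|I|}-\frac{d|I|}{2L}\Big)\le k_l\Big(\frac{4L^5}d-\frac{d|I|}{4L}\Big).
\end{equation}
Comparing with \eqref{eq:crude}, we see that every run has length less than $k$.

Suppose that $l$ is odd and $J_a$ is not full at the end of stage $l$. Then every cell which met $J_a$ in this stage was full after the meeting. So no transfer of this stage goes from a site $\le a$ to a site $>a$, and $F_l(a)=F_{l-1}(a)$. Given $b$, apply \eqref{eq:drift} to the maximal, possibly empty, run $(a,b]$. We get $F_l(b)\le F_{l-1}(a)+4kL^5/d$ with $|a-b|\le k$.

Suppose that $l$ is even and $A_{b+1}$ is not full at the end of stage $l$. Then every interval which met $A_{b+1}$ in this stage was full after the meeting, so $F_l(b)=F_{l-1}(b)$. Given $a$, apply \eqref{eq:drift} to the maximal run $(a,b]$. We get $F_l(a)\le F_{l-1}(b)+4kL^5/d$ with $|a-b|\le k$.

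There are $O(L^2)$ stages. Iterating these bounds from $j$ down to $l_0$ gives $F_j=O(kL^7)$ on $[-2k^2,2k^2]$, and the sites used stay in $[-k^3,k^3]$. By \eqref{eq:drift} again, every run of stage $j$ in $(-2k^2,2k^2]$ has length $O(L^8)$, which is less than $R_j$. But if $j$ is odd and $A_i$ is not full, then $J_i,\dots,J_{i+R_j}$ are all full. If $j$ is even and $J_i$ is not full, then $A_{i-R_j},\dots,A_i$ are all full. Both are impossible for $|i|\le k_j^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:model}]
By Lemma \ref{lem:full}, almost surely all cells and intervals shrink to points. So for either kind of input the history almost surely determines the input. By Lemma \ref{lem:history}, matching inputs with equal histories defines an isomorphism $\psi$ from $\nu^\Z$ to $\Leb^\Z$ which commutes with the shift.

Write $U=\psi x$. Almost surely, for all large $j$, with $k=k_{j+1}$ and for all $|i|\le k^2$, we have at the end of stage $j$
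\begin{equation}\label{eq:padding}
x_i\notin\Delta_k,\qquad\operatorname{dist}(U_i,\R\setminus J_i)\ge k^{-4}|J_i|\ge k^{-10}2^{-dk}.
\end{equation}
The first assertion follows from \eqref{eq:grid}, and the second from the conditional uniformity of $U_i$ in $J_i$, both by the Borel--Cantelli lemma. The last inequality is the bound $t_j\le dq_j+6\log k$ from the previous proof. Restrict $\psi$ to an invariant set of full measure on which \eqref{eq:padding} and the conclusion of Lemma \ref{lem:full} hold.

Fix $x$ in this set and $0<\eps<1/3$, and let $n$ be large. There is nothing to check at the sites $|i|\ge(1-3\eps)n$. For any other $i$, since $g_j=o(k_j)$, we can choose $j$ of either parity with
\[ n-|i|-2\eps n\le k_j<k_{j+1}\le n-|i|-\eps n.\]
Put $k=k_{j+1}$. We have $\eps n\le k_j<k\le n$ and $w_j\le\eps n/2$, and all sites $i'$ with $|i'-i|\le w_j$ satisfy $|i'|\le k_j^2$.

Suppose that $x,y$ are $n$-close, and take $j$ even. At these sites $\|x_{i'}-y_{i'}\|\le2^{-k-\eps n/2}<k^{-10}2^{-k}$, so $y_{i'}\in A_{i'}$ by \eqref{eq:padding}. By Lemmas \ref{lem:history} and \ref{lem:full}, $(\psi x)_i$ and $(\psi y)_i$ lie in a common interval of length at most $2^{-dk_j}$.

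Suppose that $U$ and $U'=\psi y$ are $n$-close, and take $j$ odd. At these sites $|U_{i'}-U'_{i'}|\le2^{-dk-d\eps n/2}<k^{-10}2^{-dk}$, so $U'_{i'}\in J_{i'}$. Hence $x_i$ and $y_i$ lie in a common cube of side $2^{-k_j}$. In both cases the conclusion follows from $k_j\ge(1-3\eps)n-|i|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ornstein}]
Assume (i). Proposition \ref{prop:model} gives maps $\psi$ and $\psi'$ into the same model space, with the same notion of closeness. Restrict them to the preimages of the intersection of their images, and put $\phi=(\psi')^{-1}\circ\psi$. Points at distance at most $2^{-n}$ are $n$-close, and $n$-close points are at distance at most $(2n+5)2^{-n}$. So $\phi$ and $\phi^{-1}$ are continuous, and for each of them the lower limit in \eqref{eq:quasi} is at least $1$. This gives (ii).

Assume (ii) and fix $0<\alpha<1$. For $C=1,2,\dots$, let $K_C$ be the set of $x\in\mX_0$ such that $\rho(\phi x,\phi y)\le C\rho(x,y)^\alpha$ for all $y\in\mX_0$. These sets are relatively closed and increase to $\mX_0$. As $\rho\le\rho_\infty$, the observable $\pi_0\circ\phi$ is $\alpha$-H\"older, and Proposition \ref{prop:monotone} gives $\alpha d(\nu')\le d(\nu)$. Let $\alpha\to1$ and apply the same argument to $\phi^{-1}$.
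\end{proof}

The code builds on earlier explicit constructions. Subdivision of intervals is arithmetic coding \cite{HH97}. Moving randomness between sites in successive rounds appears in \cite{HP05, HHPR07}, and alternating between the two processes is an idea of Keane and Smorodinsky \cite{KS79}. Kalikow and Weiss \cite{KaW92} gave explicit isomorphisms between certain processes of infinite entropy. The new feature is that the code preserves scales: resolution $2^{-k}$ on one side corresponds to resolution $2^{-k+o(k)}$ on the other, within $o(k)$ sites.

\begin{problem}
Which stationary processes, other than i.i.d.\ ones, are isomorphic to an i.i.d.\ process by a map satisfying \eqref{eq:quasi}?
\end{problem}

\begin{problem}
Our results do not address the critical exponents themselves. When are they attained in Theorems \ref{thm:sinai} and \ref{thm:krieger}? When can the map in Theorem \ref{thm:ornstein} be chosen bi-Lipschitz at almost every point?
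\end{problem}

\end{document}
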